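# A Dichotomy for Structured State Feedback Policies in Robust Control with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite horizon control of linear discrete-time systems, and networks of them, under bounded disturbances and polytopic constraints. The policies are affine in the measured states, with free offsets and with gains restricted by a linear structure that is the same for every pair of input and state channels. Limited memory, constant gains, delays and decentralization are all of this kind.

It is shown that, when the dimensions are part of the problem data, every such structure is of one of two types. If it passes an algebraic test, namely quadratic invariance for all systems on the network, then an admissible policy can be found by linear programming. Otherwise the existence of an admissible policy is complete for the existential theory of the reals, it is NP-hard to decide even with a constant margin on the size of the disturbance, and every compact semialgebraic set occurs as a section of a set of feasible initial states. In particular, memoryless affine state feedback has no general convex re-parameterization.

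For centralized policies with a prescribed set of measurement lags, the dichotomy for the exact problem already holds for one fixed system as the horizon grows. Finally, among centralized structures, full memory is the only one that always gives both a convex feasible set and recursive feasibility under the standard terminal condition.

## 1 Introduction

The subject of this paper is the computation of feedback policies that keep a disturbed linear system within given constraints. The aim is to determine exactly which restrictions on the feedback gains leave this computation tractable.

Goulart, Kerrigan and Maciejowski [8] settled the case of no restrictions. They proved that affine feedback on all past states is equivalent to affine feedback on past disturbances, a parameterization known from robust optimization and predictive control [3, 11]. A problem that is non-convex in the gains thereby becomes a linear program (LP). They left two questions open. The first is whether feedback on the current state alone also has a convex re-parameterization [8, Sect. 8]. The second is which linear constraints on the gains preserve the equivalence and its consequences for receding horizon control [8, Sect. 5].

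A sufficient condition for the equivalence is known from decentralized control. It originates in the partially nested information structures of Ho and Chu [9] and was put in algebraic form, as quadratic invariance, by Rotkowitz and Lall [15]. Furieri and Kamgarpour [6] developed it for finite horizon problems with robust constraints. Lessard and Lall [10] proved that quadratic invariance is also necessary for the set of transformed gains to be convex. Their converse concerns a particular change of variables, and does not exclude a different parameterization or a different algorithm. Indeed, [8] shows that a non-convex description can conceal an LP. System level synthesis [16] obtains further convex problems, but does so by constraining the closed-loop responses in place of the gains.

Negative results are available for particular problems. These include a discrete version of Witsenhausen's problem [13], stabilization by bounded or decentralized gains [4] and output feedback stabilization [2]. Obstructions to matrix inequality formulations are studied in [17]. Completeness for the existential theory of the reals, denoted $\exists\mathbb R$, occurs in robust optimization with decision-dependent uncertainty [14]. We know of no earlier result that classifies all structures by computational complexity.

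This paper gives such a classification for the linear structures that treat all channels of a subsystem alike and leave the offsets free. Every one of them is either covered by the known sufficient condition, or able to encode arbitrary bounded systems of polynomial equations. The statement is a worst-case one, over systems of arbitrary dimension and over constraints that may couple the subsystems.

The main obstacle is that the whole state is measured. A product of two gains is easy to create in closed loop. In order to constrain that product, however, the system must remember the signals involved, and a controller that reads this memory may recover what the structure was meant to withhold. We construct additional states that the constraints can read exactly but that an admissible affine policy cannot use. The construction borrows the moment curve argument for neighborly polytopes [7]. Proving universality by encoding sums and products goes back to Mnëv [12].

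Section 2 lists the assumptions. Section 3 defines structures and records the convex case, and Section 4 introduces the additional states. The main results are in Sections 5–7. Section 5 proves the dichotomy, Section 6 treats fixed systems with long horizons, and Section 7 characterizes recursive feasibility. Section 8 concludes.

**Notation and definitions:** $\mathbb Z_{[k,l]}:=\{k,\dots,l\}$, and $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix. Polytopes are bounded and are given by inequalities. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following result of [1]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_a=1,\qquad \xi_a+\xi_b=\xi_c,\qquad \xi_a\xi_b=1 \tag{1}$$

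has a solution with every variable in $[1/2,2]$.

## 2 Standing Assumptions

The system

$$x^+=Ax+Bu+w \tag{2}$$

consists of $\nu$ subsystems, each having $n$ states and $m$ inputs. A directed graph $\Gamma$, with a loop at every node, describes the permitted couplings: block $(a,b)$ of $A$ and of $B$ is zero unless $b\to a$ is an edge. The centralized problem of [8] is the case $\nu=1$.

The pair $(A,B)$ is stabilizable, and $w$ lies in a polytope $W$ that contains the origin. The polytopes $\mathcal Z$ and $X_f$ contain the origin in their interiors and may couple the subsystems. For a horizon $N\ge2$ and an initial state $x_0=x$, we consider policies

$$u_i=\sum_{j=1}^{i}L_{i,j}x_j+g_i,\qquad i\in\mathbb Z_{[0,N-1]}. \tag{3}$$

A term in $x_0$ would be absorbed by $g_i$. The policy is *admissible* if $(x_i,u_i)\in\mathcal Z$ for $i<N$ and $x_N\in X_f$, for every sequence of disturbances in $W$.

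Stack $x_1,\dots,x_{N-1}$ into $\mathbf x$, $u_1,\dots,u_{N-1}$ into $\mathbf u$, and $w_0,\dots,w_{N-2}$ into $\mathbf w$. Then $\mathbf x=\mathbf x^\circ+\mathbf B\mathbf u+\mathbf E\mathbf w$, where $\mathbf x^\circ$ depends only on $x$ and $u_0$. Block $(j,i)$ of $\mathbf B$ is $A^{j-i-1}B$ for $j>i$ and zero otherwise. The matrix $\mathbf E$ is block lower triangular and invertible.

Under (3) we have $u_0=v_0$ and $\mathbf u=\mathbf M\mathbf w+\mathbf v$, where the *response* $\mathbf M$ is determined by

$$\mathbf M=\mathbf L(\mathbf B\mathbf M+\mathbf E). \tag{4}$$

With $\mathbf Q:=\mathbf M\mathbf E^{-1}$, this is equivalent to each of

$$\mathbf Q=\sum_{k=0}^{N}(\mathbf L\mathbf B)^k\mathbf L,\qquad \mathbf L=\sum_{k=0}^{N}(-\mathbf Q\mathbf B)^k\mathbf Q=:\Psi(\mathbf M). \tag{5}$$

Thus (4) is a bijection between block lower triangular matrices $\mathbf L$ and $\mathbf M$. For fixed $x$ and $\mathbf L$, the offsets $g_i$ correspond bijectively to $(v_0,\mathbf v)$.

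By LP duality, the admissible tuples $(x,\mathbf M,v_0,\mathbf v)$ form the projection of a polyhedron that can be written down in time polynomial in $N$ and the size of the data [8, Sect. 4.1].

## 3 Structured State Feedback Parameterizations

Let $\mathbb I:=\mathbb Z_{[1,N-1]}\times\mathbb Z_{[1,\nu]}$ be the set of pairs of a time and a subsystem. For an input channel $p\le m$ and a state channel $q\le n$, define $L^{p,q}\in\mathbb R^{\mathbb I\times\mathbb I}$ as follows. Its entry $((i,a),(j,b))$ is the gain from state $q$ of subsystem $b$ at time $j$ to input $p$ of subsystem $a$ at time $i$. The same notation is used for the other stacked matrices, with $w_{j-1}$ assigned to time $j$.

**Definition 1 (Structure).** A *structure* is a subspace $\mathcal S\subseteq\mathbb R^{\mathbb I\times\mathbb I}$, with a rational basis, whose members vanish at all entries with $j>i$. A policy is *structured* if $L^{p,q}\in\mathcal S$ for all $p$ and $q$.

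Groups of channels that are to be treated differently can be declared separate subsystems.

Let $X_N^{\mathcal S}$ be the set of initial states for which an admissible structured policy exists. For fixed $\Gamma$, $N$ and $\mathcal S$, the problem $\mathrm{Feas}(\mathcal S)$ is to decide whether $x\in X_N^{\mathcal S}$, given $n$, $m$ and rational data $(A,B,W,\mathcal Z,X_f,x)$.

If $\Gamma$ has a walk of length $k\ge1$ from $b$ to $a$, let $G^k_{ab}\in\mathbb R^{\mathbb I\times\mathbb I}$ have ones at the entries $((i+k,a),(i,b))$ and zeros elsewhere. Let $\mathcal G$ be the span of these matrices.

**Definition 2 (Closed structure).** The structure $\mathcal S$ is *closed* if

$$S'GS\in\mathcal S\qquad\text{for all } S,S'\in\mathcal S,\ G\in\mathcal G. \tag{6}$$

It suffices to check (6) on bases. The next result is the argument of [6, 15] in the present notation.

**Proposition 1 (Equivalence).** *If $\mathcal S$ is closed, then $\mathbf L$ is structured if and only if $\mathbf M\mathbf E^{-1}$ is structured. Consequently, $X_N^{\mathcal S}$ is a polytope and $\mathrm{Feas}(\mathcal S)$ is an LP of polynomial size.*

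*Proof.* Every channel block of $\mathbf B$ belongs to $\mathcal G$. By (6), the product $\mathbf L'\mathbf B\mathbf L$ is structured whenever $\mathbf L$ and $\mathbf L'$ are. Both sums in (5) therefore preserve structure, which is thus a linear constraint on $\mathbf M$. □

**Proposition 2 (Upper bound).** *For every structure, $\mathrm{Feas}(\mathcal S)$ belongs to $\exists\mathbb R$.*

*Proof.* Add the linear constraints on $\mathbf L$ and the quadratic equations (4) to the polyhedral description in Section 2. □

**Example 1 (Information patterns).** Suppose that $\mathcal S$ prescribes which states each input may read. Condition (6) then says that an input which reads a state must also read everything read by the inputs that can influence that state. This is partial nestedness of the pattern. Memoryless feedback is not closed for any $N\ge3$, because $u_2$ reads $x_2$ but not $x_1$.

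**Example 2 (Time-invariant gains).** Let $\nu=1$ and let $\zeta$ be the lower shift matrix. Suppose that $\mathcal S\ne\{0\}$ consists of polynomials in $\zeta$, and that $\zeta^\delta$ is the lowest power occurring in them. The products in (6) span exactly the same space as the powers $\zeta^k$ with $k>2\delta$, so $\mathcal S$ is closed if and only if it contains these powers. The structure of all Toeplitz gains is closed. The policies $u_i=Kx_i+g_i$, with $K$ a decision variable, are not closed for any $N\ge3$.

## 4 Constraints on Individual Disturbance Sequences

In the constructions that follow, $w_{j-1}=Ed_j$ with $\|d_j\|_\infty\le1/2$, and $\mathbf M$ and $\mathbf E$ denote responses to $d$. Equation (4) is unchanged.

For a set $H$ of scalar components $d_j^q$, *scenario* $H$ is the sequence $d^H$ in which the members of $H$ equal $1/2$ and all other components equal $-1/2$. The difference between the inputs in scenarios $\{\omega\}$ and $\emptyset$ is the column of $\mathbf M$ that belongs to the component $\omega$.

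### 4.1 Probes

Suppose that a subsystem has $\bar n$ disturbed states. Each of the first $\bar n-2h-1$ receives its own disturbance component. The last $2h+1$ form a *probe of order $h$*:

$$y^+=\tfrac12Py+\sum_{q=1}^{\bar n}\mu(q)\,d^q,\qquad y_0=0. \tag{7}$$

Here $\mu(s):=(1,s,\dots,s^{2h})^T$, and $P$ is the unit lower triangular matrix with $P\mu(s)=\mu(s+\bar n)$ for all $s$. The probe is stable and drives no other state. On the disturbed states, $E$ is block triangular with an identity block and a Vandermonde block, and is therefore invertible.

**Lemma 1 (Detection).** *Let $H$ consist of at most $h$ components of $d=(d_1,\dots,d_t)$. There is an affine function $\sigma_{t,H}$ such that $\sigma_{t,H}(y_t)=0$ in scenario $H$ and*

$$\sigma_{t,H}(y_t)\ge\|d-d^H\|_1 \tag{8}$$

*for all allowable $d$. In particular, $\sigma_{t,H}(0)>0$ if $t\ge1$.*

*Proof.* Give $d_j^q$ the label $\ell_j^q:=q+\bar n(t-j)$. The labels are distinct integers, and $y_t=\sum_{j,q}2^{j-t}\mu(\ell_j^q)d_j^q$. Define

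$$f(s):=1-2\prod_{\ell}(s-\ell)^2=c^T\mu(s),$$

where the product runs over the labels of $H$. Then $f=1$ at these labels and $f\le-1$ at all other labels.

Let $y^H$ be the value of $y_t$ in scenario $H$, and put $\sigma_{t,H}(y):=2^tc^T(y^H-y)$. Then

$$\sigma_{t,H}(y_t)=\sum_{j,q}2^jf(\ell_j^q)\,(d^H-d)_j^q.$$

In each term the last two factors have the same sign, which gives (8). The final claim follows by taking $d=0$. □

For several subsystems, each with its own probe, the sum of their functions $\sigma$ has the same properties.

**Lemma 2 (Masking).** *Let $\mathcal U$ be a set of disturbed state channels that includes the probe and drives no state outside $\mathcal U$. If the columns of $\mathbf M$ for the disturbance channels in $\mathcal U$ vanish, then so do the columns of $\mathbf L$ for the state channels in $\mathcal U$.*

*Proof.* On these columns, (4) reads $0=\mathbf L\mathbf E_{\mathcal U}$. The rows of $\mathbf E_{\mathcal U}$ outside $\mathcal U$ are zero. Its remaining rows form a matrix that is block triangular in time, with invertible diagonal blocks. □

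### 4.2 Clocks and Tests

The following device is needed only in Sections 6 and 7. A *clock* is a pair of undisturbed states with $\tau^+=\operatorname{diag}(1/4,1/16)\,\tau$, started at $(1,1)$. Define

$$\kappa_t(\tau):=16^t\tau^{(2)}-2\cdot4^t\tau^{(1)}+1.$$

At time $i$ its value is $(4^{t-i}-1)^2$. This is zero if $i=t$ and exceeds $1/2$ otherwise. Moreover, $\kappa_t(0)=1$.

A *test* requires an affine function $\varphi(x_t,u_t)$ to be nonpositive at a given time $t$ in a given scenario $H$, where $|H|\le h$. An equality counts as two tests. We represent a test by the time-invariant inequality

$$\varphi(x,u)\le\Lambda\sigma_{t,H}(y)+\Lambda'\kappa_t(\tau). \tag{9}$$

**Lemma 3 (Tests).** *Let finitely many tests be given. A policy that robustly satisfies the inequalities (9) passes the tests. Conversely, consider a bounded family of affine policies that pass the tests. If first $\Lambda$ and then $\Lambda'$ are taken large enough, these policies robustly satisfy (9) throughout the horizon, and (9) is strict at the origin.*

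*Proof.* At time $t$ in scenario $H$, the right side of (9) is zero. For the converse, let $\Lambda$ bound the coefficients of $\varphi(x_t,u_t)$ as a function of $d$. Then (8) gives (9) at time $t$. At all other times, and at the origin, we have $\kappa_t>1/2$ and the remaining terms are bounded. □

## 5 Dichotomy between Convex and Universal Structures

We can now state the main result.

**Theorem 1 (Dichotomy).** *Fix $\Gamma$, $N$ and a structure $\mathcal S$. If $\mathcal S$ is closed, then $X_N^{\mathcal S}$ is always a polytope and $\mathrm{Feas}(\mathcal S)$ is solvable in polynomial time. If $\mathcal S$ is not closed, then the following hold, even with $A$ stable and $W$ a cube centered at the origin.*

*(i) $\mathrm{Feas}(\mathcal S)$ is $\exists\mathbb R$-complete, even for $x=0$.*

*(ii) There is an $\varepsilon>0$, depending only on $(\Gamma,N,\mathcal S)$, for which it is NP-hard to distinguish instances that are feasible for $W$ from instances that are infeasible even for $(1-\varepsilon)W$.*

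*(iii) For every compact semialgebraic set $\Theta\subset\mathbb R^l$ there are real data and an injective linear map $T$ such that $\{\theta\mid T\theta\in X_N^{\mathcal S}\}=\Theta$.*

The closed case is Proposition 1. For the rest of this section, $\mathcal S$ is not closed.

### 5.1 A System that Multiplies

Let $k$ be the least length of a walk $a_0\to\dots\to a_k$ for which $G:=G^k_{a_ka_0}$ violates (6), and fix such a walk.

Choose a set $\mathcal B$ of matrix entries such that restriction to $\mathcal B$ is a bijection from $\mathcal S$ to $\mathbb R^{\mathcal B}$. For $e\in\mathcal B$, let $S_e\in\mathcal S$ equal one at $e$ and zero on the rest of $\mathcal B$. By bilinearity there are $e,e'\in\mathcal B$ with $S_{e'}GS_e\notin\mathcal S$. Write

$$S_{e'}GS_e=S^\circ+R, \tag{10}$$

where $S^\circ\in\mathcal S$ and $R$ vanishes on $\mathcal B$. Since $R\neq0$, we can fix an entry $e''$ with $R(e'')\ne0$.

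A *cell* is the following system on $\Gamma$. Each subsystem has two inputs $u^1,u^2$ and the states listed below. Every occurrence of $d$ is a separate disturbance channel.

- A source, $s^+=d$.
- States $z^1,\dots,z^k$. At subsystem $a_1$, the successor of $z^1$ is $d$ plus the input $u^1$ of subsystem $a_0$. At subsystem $a_l$ with $l\ge2$, the successor of $z^l$ is $d$ plus the state $z^{l-1}$ of subsystem $a_{l-1}$. In all other cases the successor of $z^l$ is $d$.
- For each input, a delay line of length $N+1$ fed by that input, with a disturbance added to each of its states.
- A probe of order one.

The cell is stable and respects $\Gamma$. The response of channel $z^l$ to $u^1$ is $G^l_{a_la_0}$.

We call the following entries of the response of a cell *pinned*:

1. all entries in the columns of the delay lines and the probe;
2. all entries of $M^{1,z^l}$, for $l\in\mathbb Z_{[1,k]}$;
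3. the entries of $M^{1,s}$ in $\mathcal B\setminus\{e\}$, those of $M^{2,z^k}$ in $\mathcal B\setminus\{e'\}$, and those of $M^{2,s}$ in $\mathcal B$.

The *readouts* of the cell are

$$\alpha:=M^{1,s}(e),\qquad\beta:=M^{2,z^k}(e'),\qquad\gamma:=M^{2,s}(e'')/R(e'').$$

**Lemma 4 (Multiplication).** *If $\mathbf L$ is structured and the pinned entries of its response vanish, then $\gamma=\alpha\beta$. Every pair $(\alpha,\beta)$ is attained by such an $\mathbf L$, depending polynomially on $(\alpha,\beta)$.*

*Proof.* By Lemma 2, the gains on the delay lines and the probe vanish.

Disturbances in the channels $z^1,\dots,z^k$ change neither $s$ nor, by the second group of pins, $u^1$. They therefore act on the stacked states $z$ through the open-loop map, which is invertible. Since they leave $u^1$ unchanged, $L^{1,z^l}=0$ for every $l$.

It follows that $M^{1,s}=L^{1,s}$ and $M^{2,z^k}=L^{2,z^k}$. These matrices lie in $\mathcal S$, so the third group of pins makes them equal to $\alpha S_e$ and $\beta S_{e'}$. Hence

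$$M^{2,s}=L^{2,s}+\alpha\sum_{l<k}L^{2,z^l}G^l_{a_la_0}S_e+\alpha\beta\,S_{e'}GS_e.$$

The sum lies in $\mathcal S$ because $k$ is minimal. By (10), the matrix $M^{2,s}-\alpha\beta R$ lies in $\mathcal S$ and vanishes on $\mathcal B$. It is therefore zero, and $\gamma=\alpha\beta$.

For the converse, take

$$L^{1,s}=\alpha S_e,\qquad L^{2,z^k}=\beta S_{e'},\qquad L^{2,s}=-\alpha\beta S^\circ, \tag{11}$$

with all other gains zero. □

*Remark 1.* For the gains (11) with $\alpha=\beta=1$, the product $\mathbf L\mathbf B\mathbf L$ is not structured. Closedness is thus the same as quadratic invariance for every system on $\Gamma$, of every dimension.

### 5.2 Connecting Cells through the Terminal Constraint

A *product system* consists of triples $(\alpha_c,\beta_c,\gamma_c)$, the equations $\gamma_c=\alpha_c\beta_c$, and linear inequalities. Each inequality contains at least one variable and at most one variable from any triple. The inequalities include bounds on every $\alpha_c$ and $\beta_c$.

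Any polynomial system on a box can be put in this form. Make each variable and each intermediate result the $\alpha$ of its own triple, and use one further triple for each multiplication.

Given a product system, place one cell for each triple in parallel. Each subsystem then contains the channels of all the cells, and the cells are dynamically uncoupled. The matrix $E$ is the same invertible matrix at every subsystem. The change of state coordinates $E^{-1}$ therefore preserves both $\Gamma$ and the structure, and turns $W$ into a cube. We continue to work in the original coordinates.

**Proposition 3 (Encoding).** *There are $\mathcal Z$ and $X_f$ such that the readouts of the admissible structured policies at $x=0$ are exactly the solutions of the product system.*

*Proof.* For a scenario $H$ of cell $c$ with $|H|\le1$, let $\sigma^c_H(x_N)$ be the sum over the subsystems of the functions in Lemma 1, taken at $t=N$.

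Let $u_\iota$ be a scalar input of this cell at some time and subsystem. One delay line entry in $x_N$ equals $u_\iota$ plus a sum of disturbances of the same cell. Subtract the value of that sum in scenario $H$. The result is an affine function $\hat u_{\iota,H}(x_N)$ that equals $u_\iota$ whenever cell $c$ experiences scenario $H$.

Each readout $\xi$ is a fixed multiple of an entry $(\iota,\omega)$ of the response of a cell $c$. Let $\hat\xi$ be the same multiple of $\hat u_{\iota,\{\omega\}}$, and put $\sigma_\xi:=\sigma^c_{\{\omega\}}$.

Let $\mathcal Z$ be a large box. Define $X_f$ by a large box together with

$$|\hat u_{\iota,\emptyset}|\le\Lambda\sigma^c_\emptyset, \tag{12a}$$

$$|\hat u_{\iota,\{\omega\}}|\le\Lambda\sigma^c_{\{\omega\}}, \tag{12b}$$

$$\sum_i\lambda_i\hat\xi_i-\lambda_0\le\Lambda\sum_i\sigma_{\xi_i}. \tag{12c}$$

We impose (12a) for every scalar input of every cell, (12b) for every pinned entry $(\iota,\omega)$ of every cell, and (12c) for every inequality $\sum_i\lambda_i\xi_i\le\lambda_0$ of the product system.

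Suppose that a structured policy is admissible. By (12a), the inputs of cell $c$ vanish when that cell experiences scenario $\emptyset$, whatever the disturbances in the other cells. Thus $\mathbf M$ is block diagonal over the cells, and $u_\iota=\mathbf M(\iota,\omega)$ whenever the cell experiences scenario $\{\omega\}$.

It now follows from (12b) that the pinned entries vanish, and from (12c) that the readouts satisfy the inequalities. By (5), $\mathbf L$ is also block diagonal. Lemma 4 applies to each block and gives $\gamma_c=\alpha_c\beta_c$.

Conversely, given a solution, use (11) in each cell and choose the offsets so that all inputs vanish in scenario $\emptyset$. The trajectories are bounded uniformly over all solutions, so they lie in sufficiently large boxes.

Split each absolute value in (12) into two inequalities. Each left side is then an affine function of the disturbances of the cells involved. It has bounded coefficients and is nonpositive in the scenario that the right side detects. By (8), the inequalities hold for all disturbances once $\Lambda$ is large. Since every $\sigma$ is positive at the origin, a large $\Lambda$ also puts the origin in the interior of $X_f$. □

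*Remark 2.* The constant $\Lambda$ and the size of the boxes depend only on $(\Gamma,N,\mathcal S)$ and on a bound for the coefficients of the product system. They do not depend on the number of cells.

### 5.3 Proof of Theorem 1

*Part (i).* A system of the form (1) gives a product system with bounded rational coefficients. By Remark 2, the construction of Proposition 3 takes polynomial time. Proposition 2 supplies membership in $\exists\mathbb R$.

*Part (ii).* We reduce from 3-SAT. Represent each Boolean variable by the $\alpha$ of a triple, denoted $\xi\in[0,1]$. Use a second triple, with $\alpha=\xi$, $\beta=\xi$ and $\gamma=\xi$, to impose $\xi^2=\xi$. Require the literals of each clause to sum to at least one. If the formula is satisfiable, the resulting instance is feasible for $W$.

Now suppose that the instance is feasible for $(1-\varepsilon)W$, with $\varepsilon\le1/2$. In what follows, all implied constants depend only on $(\Gamma,N,\mathcal S)$.

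Since $x=0$, dividing the offsets by $1-\varepsilon$ gives a structured policy that is admissible for $W$ when both constraint sets are dilated by $1/(1-\varepsilon)$. Up to renaming of cells, the inequalities (12) come from a fixed finite list. Each is therefore violated by at most $O(\varepsilon)$. The input bounds give $\|\mathbf M\|_\infty=O(1)$.

Let $\mathbf D$ be the part of $\mathbf M$ that is block diagonal over the cells, with blocks $\mathbf D_c$. In (12a), the disturbances of the other cells range over a whole cube. Hence

$$\|\mathbf M-\mathbf D\|_\infty=O(\varepsilon),$$

and all inputs are $O(\varepsilon)$ in scenario $\emptyset$. By (12b) the pinned entries are $O(\varepsilon)$. By (12c) the readouts satisfy the linear inequalities to within $O(\varepsilon)$.

The map $\Psi$ is a matrix polynomial of fixed degree, and $\|\mathbf B\|_\infty$ and $\|\mathbf E^{-1}\|_\infty$ do not depend on the number of cells. Thus $\|\mathbf L-\Psi(\mathbf D)\|_\infty=O(\varepsilon)$. In particular, each $\Psi(\mathbf D_c)$ is within $O(\varepsilon)$ of a structured gain for one cell.

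We claim that $|\gamma_c-\alpha_c\beta_c|\le1/20$ for all $c$ once $\varepsilon$ is below a fixed threshold. If not, there is a sequence of blocks that violate this bound, with $\varepsilon\to0$. These blocks have fixed size and are bounded, so a subsequence converges. The limit has zero pinned entries and is the response of a structured gain, which contradicts Lemma 4.

For a sufficiently small fixed $\varepsilon$, we conclude that $|\xi^2-\xi|\le1/10$ for every variable and that every clause sum exceeds $3/5$. Each $\xi$ is then within $1/5$ of $0$ or $1$, and rounding satisfies every clause.

*Part (iii).* A closed semialgebraic set is a finite union of sets of the form $\{\theta\mid f_{ij}(\theta)\ge0\text{ for all }j\}$, with finitely many polynomials $f_{ij}$ [5, Thm. 2.7.2]. Hence $\Theta$ is the projection of the solution set of

$$\prod_i\sum_j\bigl(f_{ij}(\theta)-\eta_{ij}^2\bigr)^2=0$$

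in a sufficiently large box. Convert this equation to a product system in which $\alpha_1,\dots,\alpha_l$ represent $\theta$.

Let $T\theta$ be the initial state in which the first entry of one delay line of cell $c$ equals $\theta_c$, for each $c\le l$, and all other states are zero. At time $N$, the last entry of that line is $\theta_c$ plus disturbances of the same cell. The equation $\theta_c=\alpha_c$ can therefore be imposed as in (12c), using the scenario that belongs to $\alpha_c$.

Responses do not depend on the initial state, and the policies (11) ignore the delay lines. The proof of Proposition 3 now shows that $T\theta\in X_N^{\mathcal S}$ if and only if $\theta\in\Theta$. □

The following consequence needs no assumption from complexity theory.

**Corollary 1 (No convex re-parameterization).** *Suppose that $\mathcal S$ is not closed, as is the case for memoryless feedback with $N\ge3$. For some data, $X_N^{\mathcal S}$ is not the projection of any convex set. For some data, the set of admissible structured policies at $x=0$ is not a continuous image of any convex set.*

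*Proof.* For the first claim, take $\Theta=\{0,1\}$ in Theorem 1. For the second, apply Proposition 3 to $\xi^2=\xi$. The readout $\xi$ is continuous in the gains and takes exactly two values on the admissible policies. □

## 6 Fixed Systems and Long Horizons

In Theorem 1 the horizon is fixed and the dimensions grow. We now show that the horizon alone can produce the same difficulty.

Let $\nu=1$, and let $\mathcal D$ be a nonempty set of nonnegative integers, called the *permitted lags*. The gains may vary with time, subject to $L_{i,j}=0$ for $i-j\notin\mathcal D$. The horizon is now part of the input and is written in unary. We assume that membership of a lag in $\mathcal D$ can be decided in time polynomial in that lag.

**Theorem 2 (Dichotomy in the horizon).** *If $\mathcal D$ contains every integer greater than $2\min\mathcal D$, then the existence of an admissible policy can be decided in polynomial time. Otherwise there is one fixed choice of $(A,B,W,x)$ for which this problem, with input $(N,\mathcal Z,X_f)$, is $\exists\mathbb R$-complete. For memoryless feedback, and for every finite window $\mathcal D=\mathbb Z_{[0,h]}$, ten states and four inputs suffice.*

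*Proof.* The condition on $\mathcal D$ holds if and only if $\lambda+k+\lambda'\in\mathcal D$ for all $\lambda,\lambda'\in\mathcal D$ and all $k\ge1$. In that case the structure is closed for every $N$. The constructions in Propositions 1 and 2 are polynomial in $N$, so only hardness remains to be proved.

Choose $k\ge1$ minimal such that $\ell:=\lambda+k+\lambda'\notin\mathcal D$ for some $\lambda,\lambda'\in\mathcal D$. For a finite window, $k=1$. The system consists of

$$s^+=d,\qquad (z^1)^+=u^1+d,\qquad (z^l)^+=z^{l-1}+d\ \ (2\le l\le k),\qquad r^+=r+u^4+d,$$

together with a probe of order two and a clock. The inputs $u^2$ and $u^3$ appear only in the constraints. The system is stabilizable and has $k+9$ states. All states other than the clock start at zero.

Signals will be measured as deviations from the known trajectory with zero input in scenario $\emptyset$. We write $[f,t]$ for the disturbance component that enters state $f$ at time $t$.

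*The intended policy.* Consider a system (1) with $p$ variables and $e$ equations. Assign to its $i$th equation the time $t=p+i(\ell+1)$, and put $N:=p+(e+1)(\ell+1)$. For $\xi\in[1/2,2]^p$, define a policy by the following rules, with all other inputs zero.

- For each variable, $u^4_{a+\lambda}=\xi_as_a$.
- For an equation $\xi_a+\xi_b=\xi_c$ with time $t$, set $u^2_{t+\lambda}=\xi_as_t$ and $u^3_{t+\lambda}=\xi_bs_t$.
- For an equation $\xi_a\xi_b=1$ with time $t$, set $u^1_{t+\lambda}=\xi_as_t$, $u^2_{t+\ell}=\xi_bz^k_{t+\lambda+k}$ and $u^3_{t+\ell}=\xi_bs_{t+\ell-\lambda}$.

Only the lags $\lambda$ and $\lambda'$ are used. The scalar state $r$ stores all the variables at once, as its responses to the components $\omega_a:=[s,a]$.

*The tests.* Require every input to vanish in scenario $\emptyset$. Require it also to vanish at each time and in each one-element scenario for which the intended policy makes it zero. This zero pattern does not depend on $\xi$, because all the coefficients that contribute are positive. We call these the *zero tests*.

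Next, require $u^4_{a+\lambda}\in[1/2,2]$ in scenario $\{\omega_a\}$, and require it to equal one if $\xi_a=1$ is among the equations.

For any other equation, with time $t$, put $\omega:=[s,t]$, $\omega':=[s,t+\ell-\lambda]$ and $\omega'':=[z^k,t+\lambda+k]$, and impose the following tests.

| Equation | Time | Scenario | Test |
|---|---|---|---|
| $\xi_a+\xi_b=\xi_c$ | $t+\lambda$ | $\{\omega_a,\omega\}$ | $u^2=r$ |
| | $t+\lambda$ | $\{\omega_b,\omega\}$ | $u^3=r$ |
| | $t+\lambda$ | $\{\omega_c,\omega\}$ | $u^2+u^3=r$ |
| $\xi_a\xi_b=1$ | $t+\lambda$ | $\{\omega_a,\omega\}$ | $u^1=r$ |
| | $t+\ell$ | $\{\omega_b,\omega'\}$ | $u^3=r$ |
| | $t+\ell$ | $\{\omega',\omega''\}$ | $u^2=u^3$ |
| | $t+\ell$ | $\{\omega\}$ | $u^2=1$ |

Define $\mathcal Z$ by the inequalities (9) and a large box, and let $X_f$ be a large box. There are polynomially many tests, and all constants can be chosen with $O(N)$ bits. If $\xi$ solves (1), then the intended policy passes the tests and is admissible by Lemma 3.

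*The converse.* Let a policy with lags in $\mathcal D$ be admissible. By Lemma 3 it passes the tests, and by Lemma 2 it has no gain on the probe.

Define $\xi_a$ as the value of $u^4_{a+\lambda}$ in scenario $\{\omega_a\}$. The zero tests show that, in this scenario, $r=\xi_a$ after time $a+\lambda$ and $u^1=u^2=u^3=0$ throughout. They also give $r=0$ in scenarios $\{\omega\}$, $\{\omega'\}$ and $\{\omega''\}$.

Deviations in a two-element scenario are sums of deviations in one-element scenarios. The first three rows of the table therefore give $\xi_a+\xi_b=\xi_c$.

For a product equation, let $\beta$ be the gain from $z^k_{t+\lambda+k}$ to $u^2_{t+\ell}$. In scenario $\{\omega''\}$ the zero tests give $u^1=u^3=u^4=0$. Thus $z^k_{t+\lambda+k}=1$ is the only nonzero state outside the probe, and $u^2_{t+\ell}=\beta$. In scenario $\{\omega'\}$ we have $u^2_{t+\ell}=0$ by a zero test, and $u^3_{t+\ell}=\xi_b$ by the fifth row. The sixth row now gives $\beta=\xi_b$.

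In scenario $\{\omega\}$, the fourth row and the zero tests show that the only nonzero states outside the probe are $s_t=1$ and $z^l_{t+\lambda+l}=\xi_a$, for $l\in\mathbb Z_{[1,k]}$. The input $u^2_{t+\ell}$ cannot read $s_t$, since $\ell\notin\mathcal D$. Nor can it read $z^l_{t+\lambda+l}$ for $l<k$, because $\ell-\lambda-l\in\mathcal D$ would contradict the minimality of $k$. Hence $u^2_{t+\ell}=\beta\xi_a$, and the last row gives $\xi_a\xi_b=1$. □

## 7 Invariance Properties of Receding Horizon Control Laws

We finally ask which structures support receding horizon control. Let $\nu=1$. The usual terminal condition [8, Assumption 1] is the following.

**Assumption 1 (Terminal constraint).** *There is a gain $K$, with $A+BK$ stable, such that $(x,Kx)\in\mathcal Z$ and $(A+BK)x+w\in X_f$ for all $x\in X_f$ and $w\in W$.*

We call $\mathcal S$ *recursively feasible* if $Ax+Bg_0+w\in X_N^{\mathcal S}$ whenever the data satisfy Assumption 1, $g_0$ is the first input of an admissible structured policy at $x$, and $w\in W$.

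Let $J$ be the matrix whose only nonzero entry is a one at $(N-1,N-1)$. For a matrix $S$, define its shift by $S^\uparrow(i,j):=S(i+1,j+1)$ for $i,j\le N-2$, with the last row and column equal to zero.

**Theorem 3 (Recursive feasibility).** *Let $\nu=1$. A structure $\mathcal S$ is recursively feasible if and only if $J\in\mathcal S$ and $S^\uparrow\in\mathcal S$ for every $S\in\mathcal S$.*

*Proof.* Sufficiency is the standard argument. Shift the policy by one step, absorb the terms in $x_1$ into the offsets, and append the terminal control law. The new policy is admissible, and its channel blocks are $(L^{p,q})^\uparrow+K_{pq}J\in\mathcal S$.

For necessity, it suffices to show that $S^\uparrow+\vartheta J\in\mathcal S$ for all $S\in\mathcal S$ and $\vartheta\in\{0,1\}$. Let the system consist of a probe of order one, with $\bar n=3$, and a clock. Take $m=1$, $B=0$ and $Kx:=\vartheta y^{(1)}$, where $y^{(1)}$ is the first state of the probe. The *reference policy* is $u_0=0$ and $u_i=\sum_jS(i,j)y^{(1)}_j$ for $1\le i<N$.

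A stable matrix is a contraction in some polyhedral norm. A sufficiently large ball $Y$ of such a norm is therefore robustly invariant for the probe. Define

$$\Omega:=\{\tau\mid|\tau^{(1)}|\le4^{-N},\ |\tau^{(2)}|\le16^{-N},\ \kappa_N(\tau)\ge0\},\qquad X_f:=Y\times\Omega.$$

On $\Omega$ we have $\kappa_t\ge7/16$ for every $t<N$, and one step later $\kappa_N\ge7/16$. Thus $\Omega$ is invariant. It has the origin in its interior and contains the value of the clock at time $N$.

For each $t<N$ and each scenario with at most one element, impose the test that $u_t$ equals its reference value. Define $\mathcal Z$ by the resulting inequalities (9), a large box, and

$$|u-\vartheta y^{(1)}|\le\Lambda'\kappa_N(\tau). \tag{13}$$

When $\Lambda$ and then $\Lambda'$ are large, the reference policy is admissible and Assumption 1 holds.

Now let the first disturbance take its value in scenario $\emptyset$. By recursive feasibility, there is an admissible structured policy at the successor state. It supplies the inputs at the original times $1,\dots,N$.

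For $t<N$, the inequalities (9) force its input to agree with the reference in scenario $\emptyset$ and in every one-element scenario of the remaining disturbances. These scenarios affinely span the remaining disturbance sequences, so the two inputs agree identically. At time $N$, (13) forces $u_N=\vartheta y^{(1)}_N$.

The map from $(d_2,\dots,d_N)$ to $(y_2,\dots,y_N)$ is invertible, so these identities determine the gains on $y$. The block for channel $y^{(1)}$ is $S^\uparrow+\vartheta J$, which therefore belongs to $\mathcal S$. □

**Corollary 2 (Uniqueness of full memory).** *Let $\nu=1$. The only structure that is recursively feasible and has $X_N^{\mathcal S}$ convex for all data is the space of all lower triangular matrices. If $\mathrm P\ne\mathrm{NP}$, it is also the only recursively feasible structure for which $\mathrm{Feas}(\mathcal S)$ is solvable in polynomial time.*

*Proof.* By Theorem 1, in either case $\mathcal S$ must be closed. By Theorem 3, it contains all shifts of $J$, that is, every diagonal unit matrix $J_i$. For $i>j$, the product $J_iG^{i-j}_{11}J_j$ is the unit matrix at entry $(i,j)$, and it lies in $\mathcal S$ by (6). Conversely, the full structure is closed and satisfies the condition of Theorem 3. □

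## 8 Conclusions

For linear structures that treat the channels of a subsystem alike and leave the offsets free, quadratic invariance over all systems on the network is the exact boundary of convexity of the feasible set. Unless $\mathrm P=\mathrm{NP}$, it is also the exact boundary of tractability, and there are no cases of intermediate complexity.

This answers the two questions of [8]. Memoryless affine state feedback has no general convex re-parameterization. Among the centralized structures considered here, no proper restriction of the gains retains both convexity and recursive feasibility under the standard terminal condition.

Several issues remain. Theorem 1 excludes arbitrarily accurate approximation of the largest tolerable disturbance, but does not identify the best factor attainable for a given structure. The smallest dimension in which Theorem 2 holds is not determined here. The negative results for networks use constraints that couple the subsystems, and purely local constraints may admit further tractable structures. Finally, Corollary 2 leaves room for closed structures, such as Toeplitz gains, to be used with terminal conditions other than Assumption 1.
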